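# Tight Bounds for the Generalized Fix Mechanism for Merging Ads and Organic Items

Claude

*Autonomous unpublished manuscript*

## Abstract

An e-commerce platform can show a product as a paid ad or as a free organic item. The generalized fix (G-FIX) mechanism of An, Li, Qi and Zhang chooses the form of each of $n$ products before seeing any bid, and then fills $k<n$ identical slots. We study how much this loses against the optimal deterministic truthful mechanism, for independent bids and nonnegative ad contributions. When the ad contributions are identically distributed, we determine the worst-case ratio exactly for all $n$ and $k$. The fraction lost is $\Theta(\min\{k,\sqrt{k\ln(n/k)}\}/n)$. For arbitrary independent priors with three items and two slots, the exact ratio is $0.88415\ldots$, where the previous guarantee was $0.512$. For arbitrary independent priors with $k$ and $n-k$ both growing, the fraction lost is asymptotic to $\sqrt{(n-k)/(2\pi nk)}$. One family of hard instances shows that none of these guarantees can be improved.

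## 1 Introduction

Sellers on a marketplace compete for the same page in two ways. They can buy an ad, or they can be recommended for free. The free form attracts more clicks, so a truthful mechanism cannot let a seller's own bid decide whether she receives it. The simplest remedy is to choose every product's form in advance.

An et al. (2025) call the best such rule the G-FIX mechanism. They prove that it is $(4/5)^3$-approximate for three items and two slots. With identical priors and $n\ge 2k$, they prove the ratio $\binom{n-k}{k}/\binom nk$, and deduce that $k^2/\epsilon+k$ candidates suffice for the ratio $1-\epsilon$. They give no matching instances. This leaves three questions: 1. What is the true ratio in the simplest setting? 2. What is the true ratio under identical priors, and how many candidates are necessary? 3. How much does the identical-prior assumption matter?

### 1.1 Main Contribution

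Let $\rho(n,k)$ be the worst-case ratio of G-FIX for independent nonnegative ad contributions. Let $\rho_{\rm id}(n,k)$ be the ratio when these contributions are also identically distributed. Organic values are arbitrary in both cases.

- **Simplest setting** (Theorem 1). We prove
$$\rho(3,2)=\min_{0\le p\le1}\frac{1+2p-p^2}{1+2p-p^4}=0.88415\ldots$$
- **Identical priors** (Theorems 2 and 3). Our main result is an exact formula for $\rho_{\rm id}(n,k)$ for all $k<n$. It implies
$$1-\rho_{\rm id}(n,k)=\Theta\Big(\frac{\min\{k,\sqrt{k\ln(n/k)}\}}{n}\Big).$$
When $\epsilon\sqrt k$ is below an absolute constant, the number of candidates needed for the ratio $1-\epsilon$ is therefore $\Theta\big(\min\{k,\sqrt{k\ln(1/(\epsilon\sqrt k))}\}/\epsilon\big)$.
- **Non-identical priors** (Theorem 4). As $\min\{k,n-k\}\to\infty$, the loss $1-\rho(n,k)$ is asymptotic to $\sqrt{(n-k)/(2\pi nk)}$. The guarantee here comes from a known technique. The matching instances are our contribution.

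### 1.2 Related Works

Li et al. (2024) introduce the single-slot merging problem and the form stability condition. An et al. (2025), the closest work to ours, extend the model to several slots. They obtain their $(4/5)^3$ bound by applying an inequality of Li et al. three times.

Two other lines of work supply ideas that we use. The first is allocation with costly verification (Ben-Porath, Dekel and Lipman 2014; Chua, Hu and Liu 2023). The threshold in our Lemma 2 is the one used there, and it also appears as the backup value of Doval (2018). The proof of that lemma is an amortization in the style of Kleinberg, Waggoner and Weyl (2016). We claim no novelty for it.

The second is Pandora's problem with nonobligatory inspection, whose committing policies resemble G-FIX. For one selection, they are $4/5$-approximate (Guha, Munagala and Sarkar 2008; Beyhaghi and Cai 2023). The tight two-box example of Beyhaghi and Kleinberg (2019) uses a rare, very large prize, a device that we borrow. For $k$ selections, the correlation gap gives the guarantee $1-1/\sqrt{2\pi k}$ (Yan 2011; Chawla, Christou and Dang 2025; Beyhaghi, Han and Luqman 2026). That argument transfers to G-FIX, as we show in Theorem 4. It gives only $23/27\approx0.852$ in the simplest setting, and its guarantee does not tend to one as $n$ grows with $k$ fixed.

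## 2 Model and Preliminaries

### 2.1 Merging Mechanism

There are $n$ items and $k$ identical slots, with $1\le k<n$. The bids $b_i$ are independent and have regular distributions on bounded intervals starting at zero. Item $i$ contributes $a_i=\alpha_i^A\phi_i(b_i)+\gamma_i^A$ as an ad and $o_i=\gamma_i^O$ as an organic item. Here $\phi_i$ is the virtual value, $\alpha_i^A<\alpha_i^O$ are the click-through rates, and $0\le\gamma_i^A\le\gamma_i^O$ measure user experience.

We use the reformulation of An et al. (2025). Maximizing revenue plus user experience over deterministic, incentive compatible and individually rational mechanisms amounts to
$$\mathrm{OPT}=\sup\ \mathbb E\sum_i(a_ix_i+o_iy_i).$$
The allocations $x_i(\boldsymbol b),y_i(\boldsymbol b)\in\{0,1\}$ must satisfy three conditions:

1. **Feasibility:** $x_i+y_i\le1$ and $\sum_i(x_i+y_i)\le k$.
2. **Monotonicity:** $x_i$ is nondecreasing in $b_i$.
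3. **Form stability:** $y_i$ does not depend on $b_i$.

Write $\max^{(k)}$ for the sum of the $k$ largest entries.

**Definition 1 (G-FIX Mechanism).** For $I\subseteq[n]$, let
$$F(I)=\mathbb E\,{\max}^{(k)}\big(\{o_i:i\in I\}\cup\{a_i:i\notin I\}\big).$$
The value of G-FIX is $\mathrm{FIX}=\max_{|I|\le k}F(I)$.

The ratio $\rho(n,k)$ is the infimum of $\mathrm{FIX}/\mathrm{OPT}$ over instances with all $a_i\ge0$ and $\mathrm{OPT}>0$. For $\rho_{\rm id}(n,k)$ we also require the $a_i$ to be identically distributed, as the analysis of An et al. does.

If contributions can be negative, our guarantees hold for G-FIX with the usual reserve price, which hides ads with $a_i<0$. One simply replaces $a_i$ by $a_i^+=\max\{a_i,0\}$ in the proofs. Our hard instances have $a_i\ge0$, so they apply with or without a reserve.

We often use the following identity for nonnegative numbers:
$${\max}^{(k)}\{z_1,\dots,z_n\}=\int_0^\infty\min\{k,\#\{i:z_i>t\}\}\,dt.\tag{1}$$

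### 2.2 Normalization and a Bound on the Optimal Mechanism

**Lemma 1.** *The following statements hold.*

1. *$F(I)\le\mathrm{FIX}$ for every $I\subseteq[n]$.*
2. *If $o_i\le\mathbb Ea_i$, then $F(I\cup\{i\})\le F(I\setminus\{i\})$. Hence, in proving a guarantee, we may assume $o_i\ge\mathbb Ea_i$ for all $i$.*
3. *Any bounded, independent $a_i\ge0$ with $\mathbb Ea_i\le o_i$ may be used as a hard instance for $\rho$. If they are identically distributed, they may also be used for $\rho_{\rm id}$.*

*Proof.* For the first statement, keep only the $k$ largest organic values in $I$ when $|I|>k$. This cannot decrease $F$.

The inequality in the second statement is Jensen's, since $\max^{(k)}$ is convex and nondecreasing. Raising $o_i$ to $\mathbb Ea_i$ therefore leaves FIX unchanged, and it cannot decrease OPT.

For the third, write $a_i=\psi_i(u_i)$, with $u_i$ uniform on $[0,1]$ and $\psi_i$ nonincreasing. Approximate $\psi_i$ in $L^1$ by a smooth positive function with negative derivative, and raise $o_i$ by the error. Viewed as a function of $\boldsymbol u$, every allocation rule changes in value by at most twice the total error. Now set $\gamma_i^A=\int_0^1\psi_i$, $\gamma_i^O=o_i$, $\alpha_i^A=1/2$, $\alpha_i^O=1$, and
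$$b_i(u)=\frac2u\int_0^u(\psi_i-\gamma_i^A).$$
This bid is bounded and strictly decreases to $b_i(1)=0$. Its virtual value is $(ub_i(u))'=2(\psi_i(u)-\gamma_i^A)$. So its distribution is regular and its ad contribution is $\psi_i$. ∎

Assume $o_i\ge\mathbb Ea_i$. Let $\tau_i\in[0,o_i]$ be the largest solution of $\mathbb E\max\{a_i,\tau_i\}=o_i$, and let $\kappa_i=\max\{a_i,\tau_i\}$.

**Lemma 2.** $\mathrm{OPT}\le U:=\mathbb E\max^{(k)}\{\kappa_1,\dots,\kappa_n\}$.

*Proof.* By form stability, $y_i$ is independent of $\kappa_i$. Thus $\mathbb E[o_iy_i]=\mathbb E[\kappa_iy_i]$. Since $a_i\le\kappa_i$, the objective is at most $\mathbb E\sum_i\kappa_i(x_i+y_i)\le U$. ∎

## 3 Hard Instances for the Generalized Fix Mechanism

Our instances force a choice between two errors. Fixing too few items as organic leaves slots empty. Fixing too many gives up rare but valuable ads. A truthful mechanism can reduce both errors by reading the other items' bids.

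**Definition 2 (Spike Instance).** Fix $d\in[n]$, numbers $p_1,\dots,p_n,\lambda\in[0,1]$, and a large $H$. Let $B_i\sim\mathrm{Bernoulli}(p_i)$ be independent.

- For $i\le d$, let $o_i=1$. Independently with probability $\lambda(1-p_i)/H$, item $i$ *spikes* and $a_i=H$. Otherwise $a_i=B_i$.
- For $i>d$, let $a_i=B_i$ and $o_i=p_i$.

These instances satisfy $\mathbb Ea_i\le o_i$. By Lemma 1, they are admissible, and G-FIX need only consider $I\subseteq[d]$. Define
$$Y_m=m+\sum_{i>m}B_i.$$

**Lemma 3.** *As $H\to\infty$, for every $I\subseteq[d]$,*
$$F(I)\to\mathbb E\min\Big\{k,|I|+\sum_{i\notin I}B_i\Big\}+\lambda\sum_{i\in[d]\setminus I}(1-p_i).$$
*Moreover,*
$$\liminf\mathrm{OPT}\ge\mathbb E\min\{k,Y_d\}+\lambda\big(\mathbb E(Y_d-k)^+-\mathbb E(Y_0-k)^+\big).$$

*Proof.* Profiles with two or more spikes contribute $O(1/H)$. A lone spike outside $I$ is always displayed by the fixed-form rule. This gives the first limit.

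For the second claim, let $\hat Y_m=m+\#\{i>m:a_i>0\}$. Display item $i\le d$ organically exactly when $\hat Y_i\le k$. The sequence $\hat Y_m$ has increments in $\{0,1\}$, so the organic items form a prefix $[r]$ with $r\le k$. Give the other $k-r$ slots to the largest positive ads among the remaining items, breaking ties by index.

This rule is form stable because $\hat Y_i$ does not involve $a_i$. It is monotone because zero ads are never displayed, and raising a positive $a_i$ changes no $\hat Y_m$.

With no spike, the rule earns $\min\{k,Y_r\}$. This equals $\min\{k,Y_d\}$, since either $r=d$ or $Y_r\ge Y_{r+1}-1\ge k$.

Suppose that only item $i$ spikes and that $Y_i>k$. Then $i>r$. Either $r=0$ or $r+1\le\hat Y_r\le k$, so an ad slot is available and the spike is displayed. In the limit, spikes therefore contribute at least $\lambda\sum_{i\le d}(1-p_i)\mathbb P(Y_i>k)$. Finally, $Y_{i-1}=Y_i-(1-B_i)$ with $B_i$ independent of $Y_i$, so
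$$(1-p_i)\mathbb P(Y_i>k)=\mathbb E(Y_i-k)^+-\mathbb E(Y_{i-1}-k)^+.$$
The sum telescopes. ∎

## 4 Approximation Ratios of the Generalized Fix Mechanism

### 4.1 The Simplest Setting

**Theorem 1.** *For three items and two slots, with independent nonnegative ad contributions,*
$$\rho(3,2)=\min_{0\le p\le1}\frac{1+2p-p^2}{1+2p-p^4}=0.88415\ldots$$

For the hard instance, take $d=1$, $p_1=0$, $p_2=p_3=p$ and $\lambda=1-p^2$. By Lemma 3, both $F(\emptyset)$ and $F(\{1\})$ tend to $1+2p-p^2$. On the other hand,
$$\liminf\mathrm{OPT}\ge1+2p-p^2+(1-p^2)p^2=1+2p-p^4.$$
The worst choice is $p\approx0.686$. Appendix A.1 proves the matching guarantee.

### 4.2 The General Setting with Identical Priors

Set all $p_i=p$, so that $Y_m\sim m+\mathrm{Bin}(n-m,p)$. For $m=0,\dots,k$, define
$$\Phi_m(p)=\mathbb E\min\{k,Y_m\},\qquad \Psi_m(p)=\Phi_m(p)+(n-m)(1-p)=n-\mathbb E(Y_m-k)^+.$$
Extend both to real $m\in[0,k]$ by linear interpolation. For $j\in[k]$,
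$$\Phi_j(p)-\Phi_{j-1}(p)=(1-p)g_j(p),\qquad g_j(p):=\mathbb P(Y_j\le k).\tag{2}$$
The probability $g_j(p)$ is nonincreasing in both $j$ and $p$. As functions of $m$, therefore, $\Phi_m$ is concave and nondecreasing, and $\Psi_m$ is concave and nonincreasing. Also, $\Phi_k=k$ and $k\le\Psi_m\le n$.

**Theorem 2.** *For all $1\le k<n$, with i.i.d. nonnegative ad contributions and arbitrary organic values,*
$$\rho_{\rm id}(n,k)=\min_{0\le p\le1}\ \max_{0\le m\le k}\ \min\left\{\frac{\Phi_m(p)}k,\ \frac{\Psi_m(p)}{\Psi_0(p)}\right\},$$
*where $m$ ranges over the reals.*

*Proof.* Denote the right-hand side by $R$, and note that $R\le1$.

**Hard instances.** Apply Lemma 3 with $d=n$ and all $p_i=p$. In the limit, a set of size $m\le k$ earns $(1-\lambda)\Phi_m+\lambda\Psi_m$, while OPT is at least $(1-\lambda)k+\lambda\Psi_0$. Hence
$$\rho_{\rm id}\le\max_{0\le m\le k}\left[(1-\theta)\frac{\Phi_m}k+\theta\frac{\Psi_m}{\Psi_0}\right],\qquad\theta=\frac{\lambda\Psi_0}{(1-\lambda)k+\lambda\Psi_0}.$$
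As $\lambda$ ranges over $[0,1]$, so does $\theta$. The bracket is continuous, affine in $\theta$ and concave in $m$. Applying the minimax theorem and then minimizing over $p$ gives $\rho_{\rm id}\le R$.

**Guarantee.** Assume $o_1\ge\dots\ge o_n\ge\mathbb Ea_1$, so that $\tau_1\ge\dots\ge\tau_n$. Put
$$q(t)=\mathbb P(a_1>t),\qquad h(t)=\mathbb E\max\{a_1,t\},\qquad s(t)=\#\{j\le k:\tau_j>t\}.$$
We abbreviate $q(t)$ to $q$. By (1) and (2),
$$U=\int_0^\infty\Phi_{s(t)}(q)\,dt=\int_0^\infty\Phi_0(q)\,dt+\sum_{j=1}^k\int_0^{\tau_j}(1-q)g_j(q)\,dt.\tag{3}$$
We construct a random integer $M\le k$ with $\mathbb EF([M])\ge RU$. By Lemma 2, this suffices.

*Step 1: choosing $M$.* Let $\mu(t)$ be the least $m\in[0,k]$ with $\Phi_m(q(t))\ge Rk$. The function $\mu$ is nondecreasing. By the definition of $R$, some $m'\ge\mu(t)$ satisfies $\Psi_{m'}(q(t))\ge R\Psi_0(q(t))$. Monotonicity in $m$ then gives
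$$m\ge\mu(t)\ \Rightarrow\ \Phi_m(q)\ge Rk,\qquad m\le\mu(t)\ \Rightarrow\ \Psi_m(q)\ge R\Psi_0(q).\tag{4}$$

The function $s$ is nonincreasing, right-continuous and eventually zero. Define
$$\tau=\inf\{t\ge0:\mu(t)\ge s(t)\},\qquad m=\max\{\mu(\tau-),s(\tau)\},$$
with the convention $\mu(0-)=0$. Then $\mu(t)\le m$ for $t<\tau$, and $\mu(t)\ge m$ for $t>\tau$. Moreover,
$$s(\tau)\le m\le\#\{j\le k:\tau_j\ge\tau\}.$$
Let $M\in\{\lfloor m\rfloor,\lceil m\rceil\}$ have mean $m$. For either value of $M$, we have $\tau_j\ge\tau$ when $j\le M$, and $\tau_j\le\tau$ when $M<j\le k$.

*Step 2: equalizing the organic values.* Let $o=h(\tau)\ge\tau$. Let $F'$ be $F$ with every organic value replaced by $o$. Let $U'$ be (3) with every $\tau_j$ replaced by $\tau$, that is,
$$U'=k\tau+\int_\tau^\infty\Phi_0(q)\,dt.$$
By (3) and the choice of $M$,
$$U-U'\le D_M:=\sum_{j\le M}\int_\tau^{\tau_j}(1-q)g_j(q)\,dt.$$
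By (1), raising the first $M$ organic values from $o$ to their true values gains
$$F([M])-F'([M])=\sum_{j\le M}\int_o^{o_j}\mathbb P\big(\mathrm{Bin}(n-M,q(z))\le k-j\big)\,dz\ge\sum_{j\le M}\int_o^{o_j}g_j(q(z))\,dz.$$
Substitute $z=h(t)$, so that $dz=(1-q(t))\,dt$. Since $h(t)\ge t$, we have $g_j(q(h(t)))\ge g_j(q(t))$. The gain is therefore at least $D_M$. As $R\le1$ and $D_M\ge0$,
$$F([M])-RU\ge F'([M])-RU'.\tag{5}$$

*Step 3: the equalized instance.* The quantity $\mathbb E\min\{k,\mathrm{Bin}(\ell,q)\}$ is concave in $\ell$ and vanishes at $\ell=0$. So (1) gives
$$\mathbb EF'([M])\ge\int_0^o\Phi_m(q)\,dt+\Big(1-\frac mn\Big)\int_o^\infty\Phi_0(q)\,dt.$$
Let $\beta=(m-(1-R)n)^+$. We bound the integrand on three intervals.

- For $t<\tau$, (4) gives $\Phi_m(q)\ge Rk$.
- For $\tau<t<o$, the second part of (4) rearranges to $\Phi_m(q)\ge R\Phi_0(q)+(m-(1-R)n)(1-q)$. We also have $\Phi_m\ge\Phi_0\ge R\Phi_0$. Hence $\Phi_m(q)\ge R\Phi_0(q)+\beta(1-q)$.
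- For $t>o$, the bounds $0\le\Phi_0(q)\le nq$ give $(1-m/n)\Phi_0(q)\ge R\Phi_0(q)-\beta q$.

Integrating, we obtain
$$\mathbb EF'([M])\ge RU'+\beta\Big(o-\tau-\int_\tau^\infty q\,dt\Big)=RU'.$$
The last equality holds because $o=h(\tau)=\tau+\int_\tau^\infty q\,dt$. Taking expectations in (5) completes the proof. ∎

For example, numerical evaluation gives $\rho_{\rm id}(4,2)\approx0.915$, where the guarantee of An et al. is $1/6$. The next theorem estimates the formula over the whole parameter range. It and its corollary are proved in Appendices A.2 and A.3.

**Theorem 3.** *For $1\le k<n$, let $\Lambda=\min\{k,\sqrt{k\ln(n/k)}\}/n$. Then*
$$\Lambda/800\le1-\rho_{\rm id}(n,k)\le4\Lambda.$$
*For fixed $k$ and $n\to\infty$, we have $1-\rho_{\rm id}(n,k)=(1+o(1))k/n$.*

**Corollary 1.** *Let $N(k,\epsilon)$ be the least $N>k$ such that $\rho_{\rm id}(n,k)\ge1-\epsilon$ for all $n\ge N$. There is an absolute constant $c>0$ such that, uniformly for $0<\epsilon\le c/\sqrt k$,*
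$$N(k,\epsilon)=\Theta\left(\frac1\epsilon\min\left\{k,\sqrt{k\ln\frac1{\epsilon\sqrt k}}\right\}\right).$$

### 4.3 The General Setting with Non-identical Priors

Without identical priors, a large pool of candidates no longer removes the loss.

**Theorem 4.** *For independent nonnegative ad contributions and all $1\le k<n$,*
$$1-\rho(n,k)\le\frac{\mathbb E(k-\mathrm{Bin}(n,k/n))^+}{k}.$$
*This bound is asymptotically tight: as $\min\{k,n-k\}\to\infty$,*
$$1-\rho(n,k)=(1+o(1))\sqrt{\frac{n-k}{2\pi nk}}.$$

*Proof.* **Guarantee.** We follow the correlation gap argument cited in Section 1.2. Given a mechanism, let $z_i=o_i$ if $y_i=1$, and $z_i=a_i$ otherwise. Put $\nu(t)=\sum_i\mathbb P(z_i>t)$. By (1), the mechanism earns at most $\int_0^\infty\min\{k,\nu(t)\}\,dt$.

Place each $i$ in $I$ independently with probability $\mathbb Ey_i$. The values entering $F(I)$ are then independent. By form stability, they have the same marginals as the $z_i$.

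Among sums of $n$ independent Bernoulli variables with a given mean, the binomial maximizes the expectation of every convex function (Hoeffding 1956). Hence $\mathbb EF(I)\ge\int_0^\infty\Phi_0(\nu(t)/n)\,dt$. The function $\Phi_0$ vanishes at zero. It is nondecreasing and concave, since $\Phi_0'=ng_1$. Therefore
$$\Phi_0(\nu/n)\ge\min\{k,\nu\}\,\Phi_0(k/n)/k.$$
Together with Lemma 1, this proves the first claim. Let $\sigma^2=k(n-k)/n$. By the central limit theorem, the bound is $(1+o(1))\sigma/(\sqrt{2\pi}\,k)$.

**Hard instances.** Note that $\sigma\to\infty$ and $\sigma^2\le\min\{k,n-k\}$. Take $d=2\lceil\sigma^{3/2}\rceil$ and $\lambda=1/2$. Let $p_i=0$ for $i\le d$, and $p_i=(k-d/2)/(n-d)$ for $i>d$.

Then $Y_0$ is binomial with mean $k-d/2$ and variance $(1+o(1))\sigma^2$, and $Y_m=Y_0+m$ for $m\le d$. By Lemma 3, the limiting value of any $I\subseteq[d]$ of size $m$ is
$$k+\frac d4-\frac12\mathbb E|Y_0+m-k|\le k+\frac d4-(1-o(1))\frac\sigma{\sqrt{2\pi}}.$$
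This estimate is uniform in $m$, because the standardized $Y_0$ converges to a standard normal variable in $L^1$-Wasserstein distance.

The inequality $(z-d/2)^+\le z^2/(2d)$ shows that $\mathbb E(k-Y_d)^+$ and $\mathbb E(Y_0-k)^+$ are both at most $\mathrm{Var}(Y_0)/(2d)=o(\sigma)$. Also, $\mathbb E(Y_d-k)^+\ge d/2$. Lemma 3 now gives $\liminf\mathrm{OPT}\ge k+d/4-o(\sigma)$. Since $d=o(k)$, the fraction lost is at least $(1-o(1))\sigma/(\sqrt{2\pi}\,k)$. ∎

## 5 Conclusion

For independent nonnegative ad contributions, we have determined the worst-case ratio of G-FIX exactly under identical priors, and exactly under arbitrary priors with three items and two slots. Under arbitrary priors with $k$ and $n-k$ large, we have determined the loss to first order. In each case, the worst ratio is approached by ads with at most three possible contributions. We do not determine $\rho(n,k)$ for every finite $n$ and $k$. A natural next question is whether spike instances are always extremal.

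## References

- An, N.; Li, W.; Qi, Q.; and Zhang, L. 2025. Merging Mechanisms for Ads and Organic Items in E-commerce Platforms. *AAAI*. arXiv:2511.22925.
- Ben-Porath, E.; Dekel, E.; and Lipman, B. L. 2014. Optimal Allocation with Costly Verification. *American Economic Review* 104(12): 3779–3813.
- Beyhaghi, H.; and Cai, L. 2023. Pandora's Problem with Nonobligatory Inspection: Optimal Structure and a PTAS. *STOC*.
- Beyhaghi, H.; Han, T.; and Luqman, A. 2026. Multi-Selection Pandora's Problem with Nonobligatory Inspection: A PTAS and a Structural Separation. arXiv:2612.07825.
- Beyhaghi, H.; and Kleinberg, R. 2019. Pandora's Problem with Nonobligatory Inspection. *EC*.
- Chawla, S.; Christou, D.; and Dang, T. 2025. Commitment Gap via Correlation Gap. arXiv:2508.20246.
- Chua, G. A.; Hu, G.; and Liu, F. 2023. Optimal Multi-unit Allocation with Costly Verification. *Social Choice and Welfare*.
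- Doerr, B. 2018. An Elementary Analysis of the Probability That a Binomial Random Variable Exceeds Its Expectation. arXiv:1712.00519.
- Doval, L. 2018. Whether or Not to Open Pandora's Box. *Journal of Economic Theory* 175.
- Guha, S.; Munagala, K.; and Sarkar, S. 2008. Information Acquisition and Exploitation in Multichannel Wireless Networks. Preprint.
- Hoeffding, W. 1956. On the Distribution of the Number of Successes in Independent Trials. *Annals of Mathematical Statistics* 27.
- Kleinberg, R.; Waggoner, B.; and Weyl, E. G. 2016. Descending Price Optimally Coordinates Search. *EC*.
- Li, N.; Ma, Y.; et al. 2024. Ad vs Organic: Revisiting Incentive Compatible Mechanism Design in E-commerce Platforms. *WWW*.
- Yan, Q. 2011. Mechanism Design via Correlation Gap. *SODA*.

## Appendix A: Missing Proofs in Section 4

### A.1 Proof of Theorem 1

It remains to prove the guarantee. Assume $o_i\ge\mathbb Ea_i$, and label the items so that $\tau_1\ge\tau_2\ge\tau_3$. Define
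$$q_i(t)=\mathbb P(a_i>t),\qquad r_i(t)=\mathbb P(\kappa_i>t),\qquad Q(t)=\int_0^tq_3.$$
The function $Q$ is concave and satisfies $Q(t)\le t$. The function $r_i$ equals $1$ below $\tau_i$ and equals $q_i$ from $\tau_i$ on. Let $\underline o=\min\{o_1,o_2\}$, $\bar o=\max\{o_1,o_2\}$ and $\Sigma=o_1+o_2+\mathbb Ea_3$.

Replacing $\kappa_3$ by $a_3$ does not change the two largest of the $\kappa_i$. Also, $\max^{(2)}$ of three numbers is their sum minus their minimum. Hence
$$U=\Sigma-K,\qquad K=\int_0^\infty r_1r_2q_3.$$
Put $X=\Sigma-\mathrm{FIX}$. By Lemma 2, $X\ge K\ge0$, and we may assume $X>0$.

Comparing FIX with $F(\{1,2\})=\Sigma-Q(\underline o)$ gives
$$X\le Q(\underline o)\le\underline o.\tag{6}$$
For $i=1,2$, compare FIX with $F(\{3-i\})$ and use $o_i-\mathbb Ea_i=\int_0^{\tau_i}(1-q_i)$. This gives
$$X\le\int_0^{\tau_i}(1-q_i)+\int_0^{\bar o}q_iq_3=\int_0^{\tau_i}(1-q_i)(1-q_3)+\int_0^{\bar o}r_iq_3.\tag{7}$$
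Let $v=Q(X)$ and $T=Q(\bar o)$. By (6) and concavity, $0<v\le X\le T$.

**Claim 1.** $K\ge Xv/T$.

*Proof.* First, $\int_0^{\bar o}r_1q_3\ge v$. This is immediate if $\tau_1\ge X$. Otherwise, (7) bounds the integral below by $X-\int_0^X(1-q_3)=v$.

Let $w=Q(\tau_2)$. If $w\ge v$, then $K\ge w\ge Xv/T$. So assume $w<v$, which implies $\tau_2<X$ and $w<T$. Define
$$\pi=\frac1{T-w}\int_{\tau_2}^{\bar o}q_2q_3\in[0,1].$$
Both $r_1$ and $q_2$ are nonincreasing. Chebyshev's integral inequality on $[\tau_2,\bar o]$, with weight $q_3$, gives
$$K\ge w+\pi\int_{\tau_2}^{\bar o}r_1q_3\ge(1-\pi)w+\pi v.$$
On $[0,\tau_2]$ we have $q_2\ge\pi$. So (7) with $i=2$ gives
$$X\le(1-\pi)(\tau_2-w)+w+\pi(T-w)=(1-\pi)\tau_2+\pi T.$$
By concavity, $w\ge\tau_2v/X\ge\tau_2v/T$. Combining these three bounds yields
$$K\ge\frac vT\big((1-\pi)\tau_2+\pi T\big)\ge\frac{Xv}T.\qquad∎$$

Set $p=\sqrt{v/T}\in(0,1]$. Claim 1 gives $U-\mathrm{FIX}=X-K\le X(1-p^2)$.

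Concavity gives $Q(t)\le tv/X$ for $t\ge X$. With (6), this implies $\underline o\ge X^2/v$ and $\bar o\ge XT/v$. Since $\mathbb Ea_3\ge T$, the AM–GM inequality yields
$$\mathrm{FIX}=\Sigma-X\ge\frac{XT}v+\Big(\frac{X^2}v+T\Big)-X\ge X\Big(\frac1{p^2}+\frac2p-1\Big).$$
Therefore
$$\frac{\mathrm{OPT}}{\mathrm{FIX}}\le1+\frac{p^2(1-p^2)}{1+2p-p^2}=\frac{1+2p-p^4}{1+2p-p^2}.\qquad∎$$

### A.2 Proof of Theorem 3

Write $L=\ln(n/k)$, $\delta=1-\rho_{\rm id}(n,k)$ and $\bar p=1-p$. For real $m$, let $Y_m$ be the mixture of $Y_{\lfloor m\rfloor}$ and $Y_{\lceil m\rceil}$ with the interpolation weights. These two variables differ in at most one summand. So $Y_m$ is still a sum of $n$ independent Bernoulli variables, with mean $np+m\bar p$. Theorem 2 says that
$$\delta=\max_p\min_m\max\{A_m,C_m\},\qquad A_m=\frac{\mathbb E(k-Y_m)^+}k,\quad C_m=1-\frac{\Psi_m}{\Psi_0}.$$

**Upper bound on the loss.** At $m=k$ we have $A_k=0$, $\Psi_0-\Psi_k\le k\bar p$ and $\Psi_0\ge n\bar p$. Hence $\delta\le k/n$, which settles the case $L\ge k$.

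For $\Delta\ge0$, let $G$ be the supremum of $\mathbb E(k-Y)^+$ over sums $Y$ of $n$ independent Bernoulli variables with mean at least $k+\Delta$. Set $G=0$ if there is no such sum. Given $p$, choose the least $m\in[0,k]$ with $\mathbb EY_m\ge k+\Delta$, or $m=k$ if there is none. Then $A_m\le G/k$.

If $m=0$, then $C_m=0$. Otherwise $\mathbb EY_m\le k+\Delta$, and $\Psi_0\le n$ gives $C_m\le\mathbb E(Y_m-k)^+/n\le(\Delta+G)/n$. Thus
$$\delta\le G/k+\Delta/n.\tag{8}$$

If $L\le1$, take $\Delta=0$. Lowering success probabilities only increases $\mathbb E(k-Y)^+$, so we may assume $\mathbb EY=k$. Then
$$\mathbb E(k-Y)^+=\tfrac12\mathbb E|Y-k|\le\tfrac12\sqrt{k(1-k/n)}\le\tfrac12\sqrt{kL}.$$
Since $n\le ek$, (8) gives $\delta\le(e/2)\sqrt{kL}/n$.

If $1<L<k$, take $z=\sqrt{2L/k}\le\sqrt2$ and $\Delta=k(e^z-1)$. By convexity, $\Delta\le(e^{\sqrt2}-1)\sqrt{kL}$. Using $u^+\le e^{zu}/(ez)$ and $\mathbb Ee^{-zY}\le\exp(-(1-e^{-z})\mathbb EY)$, we get
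$$G\le\frac{\exp(-k(e^z-1-z))}{ez}\le\frac{e^{-L}}{ez}=\frac k{ezn}.$$
So (8) gives $\delta\le\big(1/(e\sqrt2)+e^{\sqrt2}-1\big)\sqrt{kL}/n\le4\Lambda$.

**Lower bound on the loss.** For $0<p<1$, let $Z$ be the number of successes before the $(n-k)$-th failure in independent Bernoulli$(p)$ trials. Let $S=(k-Z)^+$. Then $\mathbb P(S\ge j)=g_j(p)$ for $j\in[k]$. By (2),
$$A_m=\frac{\bar p\,\mathbb E(S-m)^+}k,\qquad C_m=\frac{\bar p\,\mathbb E(m-S)^+}{\Psi_0}\ge\frac{\bar p\,m\,\mathbb P(S=0)}n.\tag{9}$$

Take $p=k/n$. We use the elementary bounds $k\bar p\ge1/2$ and $\bar p\le L\le\bar p/p$. The last one implies $L/\bar p\le L+1$. We also use two estimates from Doerr (2018, Theorem 10 and Corollary 5), valid for all $1\le k<n$:
$$\mathbb P(\mathrm{Bin}(n,k/n)>k)\ge\frac14,\qquad\mathbb P(\mathrm{Bin}(n,k/n)=k)\ge\frac{0.88}{\sqrt{2\pi k\bar p}}\ge\frac1{3\sqrt{k\bar p}}.$$
The first gives $\mathbb P(S=0)=\mathbb P(\mathrm{Bin}(n-1,p)\ge k)\ge1/4$. The second gives
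$$\mathbb P(Z=k)=\bar p\,\mathbb P(\mathrm{Bin}(n,p)=k)\ge\tfrac13\sqrt{\bar p/k}.$$

For integers $0\le i\le k/2$,
$$\frac{\mathbb P(Z=k-i-1)}{\mathbb P(Z=k-i)}=\frac{(k-i)n}{(n-i-1)k}\ge1-\frac{i(n-k)}{k(n-i)}\ge e^{-4i\bar p/k}.$$
The last step holds because the subtracted term is at most both $1/2$ and $2i\bar p/k$.

Let $\xi=\min\{k/2,\sqrt{kL}/(2\bar p)\}$ and $J=\lceil\xi\rceil$. Then $J(J-1)\le2\xi^2$, so $2\bar pJ(J-1)/k\le L/\bar p\le L+1$. Multiplying the ratios above gives
$$\mathbb P(S=j)\ge\frac13\sqrt{\frac{\bar p}k}\cdot\frac k{en}\qquad(1\le j\le J).$$
Moreover, $J\sqrt{\bar p/k}\ge\frac12\min\{\sqrt{k\bar p},\sqrt{L/\bar p}\}\ge1/3$. We now apply (9) in two cases.

- If $m\ge J/2$, then $C_m\ge\bar pJ/(8n)$.
- If $m\le J/2$, then $\sum_{j=1}^J(j-m)^+\ge J^2/8$, and so $A_m\ge\bar pJ/(72en)$.

Hence $\delta\ge\bar pJ/(200n)\ge\min\{k\bar p,\sqrt{kL}\}/(400n)$.

If $\bar p\ge1/2$, then $k\bar p\ge k/2$. Otherwise $L\le2\bar p$, so $(k\bar p)^2\ge k\bar p/2\ge kL/4$. In both cases, $\delta\ge\Lambda/800$.

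**Fixed $k$.** Take $p=(\ln n)/(2n)$. Then $\mathbb P(S=0)\to1$ and $\mathbb P(S=k)=\bar p^{\,n-k}=(1+o(1))n^{-1/2}$. Fix $\eta\in(0,1)$. By (9), $nA_m\to\infty$ uniformly for $m\le k-\eta$, while $nC_m\ge k-\eta-o(1)$ for $m\ge k-\eta$. Since $\eta$ is arbitrary and $\delta\le k/n$, we obtain $n\delta\to k$. ∎

### A.3 Proof of Corollary 1

Let $\eta=\epsilon\sqrt k\le1/e$ and $W=\min\{\sqrt k,\sqrt{\ln(1/\eta)}\}\ge1$. Write $n=u\sqrt k\,W/\epsilon$. Then
$$L=\ln(uW/\eta),\qquad\Lambda=\frac{\epsilon\min\{\sqrt k,\sqrt L\}}{uW}.$$

If $u\ge9$, then $L\le(2+\ln u)\ln(1/\eta)$. Thus $\Lambda\le\epsilon\sqrt{2+\ln u}/u\le\epsilon/4$, and Theorem 3 gives a loss of at most $\epsilon$.

If $\sqrt\eta\le u\le1/1200$, then $L\ge\frac12\ln(1/\eta)>0$. Thus $\Lambda\ge\epsilon/(\sqrt2\,u)>800\epsilon$, and the loss exceeds $\epsilon$. Consecutive integers $n$ differ in $u$ by at most $\eta$. So when $\eta\le2400^{-2}$, some integer $n$ has $u\in[1/2400,1/1200]$ and fails the guarantee.

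Therefore $N(k,\epsilon)=\Theta(\sqrt k\,W/\epsilon)$. ∎
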